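# Sharp Growth Conditions for Regularized Boosting With Weakly Dependent Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how fast the 1-norm bound $\lambda_n$ of regularized boosting may grow if the expected cost of the output is to converge to the minimal cost. The observations are stationary with β-mixing coefficients $O(k^{-r})$, and convergence is required for every dense base class of finite VC dimension. Let $\theta=r/(1+r)$. For exact minimizers of the exponential cost, the necessary and sufficient condition is $\lambda_n-\theta\ln(n/\ln n)\to-\infty$, and convergence is then almost sure for every $r>0$. We also find the exact condition for approximate minimizers. For the logit cost and $r<1$, the exact condition for convergence in probability is $\lambda_n=o(n^\theta)$. Without denseness, this last threshold can decide Bayes-risk consistency itself. We show this for one distribution and base class for which independent sampling tolerates every $\lambda_n=o(\sqrt n)$.**

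***Index Terms*— Bayes-risk consistency, beta-mixing, boosting, coupling, empirical processes, lower bounds, regularization.**

## I. Introduction

Regularized boosting forms a weighted vote of simple classifiers by minimizing a convex empirical cost, with the total weight fixed at $\lambda_n$. The weight must grow with the sample size $n$ so that the vote can approach the best predictor. It must also grow slowly enough for the empirical cost to remain informative. Lugosi & Vayatis [12] gave a sufficient growth condition for independent data, and Blanchard et al. [4] obtained rates. Early stopping is an alternative form of regularization, analyzed in [2] and [17].

Lozano, Kulkarni & Schapire [11] extended the analysis of [12] to stationary sequences with β-mixing coefficients $O(k^{-r})$. Write $\theta=r/(1+r)$ and let $\phi$ be the cost function. Their argument shows that the expected cost converges to its minimum in probability when
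$$\lambda_n\phi'(\lambda_n)=O(n^{\theta/2-\delta})\quad\text{for some }\delta>0, \tag{1}$$
and Bayes-risk consistency follows. They obtain almost sure convergence for $r>1$ under a stricter condition. Condition (1) suggests that stronger dependence forces slower growth. Since it is only sufficient, it does not show whether this effect is real or how large it is.

Our main finding is the exact replacement for (1) when the cost is exponential. For exact minimizers, convergence of the cost is guaranteed if and only if
$$\lambda_n-\theta(\ln n-\ln\ln n)\to-\infty .$$
The coefficient of $\ln n$ allowed by (1) can therefore be doubled, and no more. For the logit cost and $r<1$, the exact condition is $\lambda_n=o(n^\theta)$. These statements concern the cost, under the assumptions of [11]. If the denseness assumption is dropped, dependence alone can also make the predicted labels wrong.

The closest upper bounds on empirical processes are those of Yu [19] and Deb & Mukherjee [5]. For $r<1$, Yu obtains rates arbitrarily close to $n^{-\theta}$ for VC classes, and Deb & Mukherjee reach $n^{-\theta}$ under supremum-norm bracketing conditions. For independent data, Srebro et al. [16] show how nonnegativity of a smooth loss improves on uniform bounds, up to logarithmic factors. Logarithmic factors determine the second term of our threshold, so we prove a one-sided inequality that loses none.

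Section II gives the setup. Section III states and discusses the results, and Section IV concludes. All proofs are in the appendix.

## II. Background and Setup

### A. Mixing Sequences

Let $(W_t)_{t\ge1}$ be a strictly stationary sequence in a standard Borel space, and let $\sigma_i^j=\sigma(W_i,\dots,W_j)$.

*Definition 1:* The β-mixing coefficients are
$$\beta(k)=\sup_l\,\mathbb E\sup_{A\in\sigma_{l+k}^\infty}\big|\mathbb P(A\mid\sigma_1^l)-\mathbb P(A)\big|.$$

Equivalently, $\beta(k)$ measures the total variation distance between the joint law of the past and the future at lag $k$, and the product of their laws.

### B. Classification From a Stationary Sample

We take $W_t=(X_t,Y_t)\in\mathcal X\times\{-1,1\}$, with marginal $P$. The empirical distribution of $W_1,\dots,W_n$ is $P_n$, and $P\psi$ denotes $\int\psi\,dP$. For $g:\mathcal X\to\mathbb R$, put
$$Z_g(x,y)=-yg(x),\qquad L(g)=P\{\operatorname{sign}g(X)\ne Y\}.$$
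The Bayes error is $L^*$. Suprema and estimators are assumed measurable. All base classes in our examples are countable.

## III. Convergence Results and Lower Bounds

### A. Regularized Boosting

Let $\mathcal H$ be a class of $\{-1,1\}$-valued functions. Let $\mathcal F$ be its convex hull and $\mathcal F_0$ the convex hull of $\mathcal H\cup\{0\}$. Define
$$C(g)=P\phi(Z_g),\qquad C_n(g)=P_n\phi(Z_g),$$
and let $C^*$ be the infimum of $C$ over all measurable functions.

Throughout, $\lambda_n\to\infty$ and $0\le\epsilon_n\to0$ are deterministic. An *$\epsilon_n$-minimizer* is a function $g_n\in\lambda_n\mathcal F$ such that
$$C_n(g_n)\le\inf_{g\in\lambda_n\mathcal F}C_n(g)+\epsilon_n .$$
Exact minimizers exist, because the restriction of $\mathcal F$ to the sample is a polytope. We use the first three assumptions of [11].

- **A1 (sampling).** $\beta(k)=O(k^{-r})$, where $0<r<\infty$.
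- **A2 (cost).** $\phi$ is differentiable, strictly convex and strictly increasing, with $\phi(0)=1$ and $\phi(-\infty)=0$.
- **A3 (base class).** $\mathcal H$ has finite VC dimension and is *dense*, meaning that $\inf_{g\in\lambda\mathcal F}C(g)\to C^*$ as $\lambda\to\infty$.

*Definition 2:* Given $\phi$ and $r$, the pair of sequences $(\lambda_n,\epsilon_n)$ is *admissible* if $C(g_n)\to C^*$ in probability for every process and base class satisfying A1 and A3, and every choice of $\epsilon_n$-minimizers.

### B. Statistical Convergence

The first lemma sharpens [11, Lemma 1] for $r<1$. Neither lemma uses denseness.

*Lemma 1:* Let A1 hold with $r<1$, and let $\mathcal H$ have finite VC dimension. There is a constant $K$ such that, for all $n$ and all Lipschitz $\psi:[-1,1]\to\mathbb R$,
$$\mathbb E\sup_{f\in\mathcal F_0}\big|(P_n-P)\psi(Z_f)\big|\le K\operatorname{Lip}(\psi)\,n^{-\theta}.$$

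For arbitrary $r$, the bound therefore holds with $\theta$ replaced by $\kappa=\min(\theta,1/3)$.

For $f\in\mathcal F$, let $\omega_f=(1-Z_f)/2$ be the weight of the base classifiers that vote correctly. Put $\Lambda=\lceil\ln n\rceil$ and $A_f(i)=\{\omega_f\le i/\Lambda\}$.

*Lemma 2:* Let A1 hold, let $\mathcal H$ have finite VC dimension, and fix $\gamma>0$. There are $K,c>0$ such that, for large $n$, the following holds with probability at least $1-n^{-c}$. For all integers $0\le i\le\Lambda$ and $1\le s\le\ln\Lambda$, and all $f\in\mathcal F$ with $P(A_f(i+s+1))\le n^{-\gamma}$,
$$P(A_f(i))\le K\,P_n(A_f(i+s))+K\left(\frac{(1+i)\Lambda\ln\Lambda}{sn}\right)^{\theta}.$$

### C. Main Result

Set $s_n=\min\{\ln(1/\epsilon_n),\ln\ln n\}$, with $\ln(1/0)=\infty$.

*Theorem 1 (Exact growth condition for the exponential cost):* Let $\phi(z)=e^z$ and $r>0$. Then $(\lambda_n,\epsilon_n)$ is admissible if and only if
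$$e^{\lambda_n}=o\left(\Big(\frac{n\,s_n}{\ln n\,\ln\ln n}\Big)^{\theta}\right). \tag{2}$$
More precisely:

(a) Under A1, A3 and (2), all $\epsilon_n$-minimizers satisfy $C(g_n)\to C^*$ and $L(g_n)\to L^*$ almost surely.

(b) If (2) fails, there are a process and a base class of VC dimension at most 6 that satisfy A1 and A3 with $C^*=0$, and there are $\epsilon_n$-minimizers such that
$$\mathbb P\{C(g_n)\ge1\}\ge\tfrac12\quad\text{for infinitely many }n. \tag{3}$$
If $\epsilon_n\le1/\ln n$ for large $n$, then every sequence of exact minimizers satisfies (3) in this example.

The constant function $0$ has cost $1$, so in (3) the output is no better than a vote that ignores the data.

*Corollary 1:* For the exponential cost, $(\lambda_n,0)$ is admissible if and only if $\lambda_n-\theta(\ln n-\ln\ln n)\to-\infty$. The pair $(\lambda_n,\epsilon_n)$ is admissible for every $\epsilon_n\to0$ if and only if
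$$\lambda_n\le\theta(\ln n-\ln\ln n-\ln\ln\ln n)+O(1).$$

Both statements follow from (2). For the second, note that $s_n$ always tends to infinity but can do so arbitrarily slowly.

### D. Other Costs and the Probability of Error

*Theorem 2 (General costs):* Let $\phi$ satisfy A2.

(a) For every $r>0$, admissibility requires $\phi(\lambda_n)=o(n^\theta)$. If this condition fails, there is an example as in Theorem 1(b) in which every sequence of exact minimizers satisfies (3).

(b) For $r<1$, the condition $\lambda_n\phi'(\lambda_n)=o(n^\theta)$ implies admissibility.

In particular, for the logit cost $\phi(z)=\log_2(1+e^z)$ and $r<1$, admissibility is equivalent to $\lambda_n=o(n^\theta)$.

*Theorem 3 (Dependence can change the limiting labels):* Let $\phi$ be the logit cost. There are a distribution $P$ and a base class of finite VC dimension, which is not dense, such that the following hold for every choice of $\epsilon_n$-minimizers.

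(a) If the sample is i.i.d. from $P$ and $\lambda_n=o(\sqrt n)$, then $L(g_n)\to L^*$ in probability.

(b) If $r<1$ and $\lambda_n=o(n^\theta)$, the same conclusion holds for every process with marginal $P$ that satisfies A1.

(c) If $r>0$ and $\lambda_n\ne o(n^\theta)$, there is a process with marginal $P$ that satisfies A1 and has $\mathbb P\{L(g_n)\ge L^*+1/12\}\ge1/2$ for infinitely many $n$.

### E. Discussion

The exponent $\theta$ has a simple origin. Under A1, a set of probability $p$ may be visited in bursts of length $p^{-1/r}$. A sample of size $n$ then contains about $np^{1/\theta}$ bursts, so it can miss the set when $p$ is of order $n^{-\theta}$. A vote that is unanimously wrong there incurs cost $p\,\phi(\lambda_n)$.

The exponential cost fails earlier than this calculation predicts. A small minority of the voters can suppress the cost at the observed points of the rare set, while the vote stays almost unanimously wrong on its unobserved points. Failure remains possible with about $\ln n\ln\ln n/s_n$ observed bursts, and this is the correction in (2).

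Theorems 1 and 2 do not assert that the *labels* fail beyond the threshold. Under denseness, the clipping argument of [2] and the coupling argument of Nobel & Dembo [13] protect the labels, as follows. Clipping $g_n$ at $\pm M$ preserves its sign and raises its empirical cost by at most $\phi(-M)$. Coupling each of $k$ interleaved subsamples to an independent sample bounds the expected uniform deviation of the clipped cost by a multiple of $\phi(M)\beta(k)+\lambda_n\phi'(M)\sqrt{k/n}$. For $\lambda_n=o(\sqrt n)$, this is negligible whatever $r$ is. This is why Theorem 3 uses a class that is not dense.

Admissibility is a worst-case notion. The constant in A1 is unrestricted, and the base classes in Theorems 1(b) and 2(a) depend on the prescribed sequences. The distribution and class in Theorem 3 are fixed once and for all.

## IV. Conclusion

The mixing rate does limit the growth of the regularization parameter when convergence of the cost is required. We have found the exact limit for the exponential cost at every algebraic rate, and for the logit cost when $r<1$. In the latter case the same limit can govern the probability of error when the base class is not dense. The exact condition for the logit cost when $r\ge1$ is not determined here.

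## Appendix

The letters $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$ or on running indices.

### A. Preparation: Couplings and Bursts

We use two standard tools.

*Maximal coupling* ([3], [8]; see [14, Ch. 5]). From $(W_1,\dots,W_{l+m})$ and an independent uniform variable, one can construct a copy $(W^*_{l+1},\dots,W^*_{l+m})$ of the last $m$ observations that is independent of the first $l$ and satisfies
$$\mathbb P\{W^*_{l+t}\ne W_{l+t}\text{ for some }t\ge i\}\le\beta(i),\qquad 1\le i\le m. \tag{4}$$
Applied to successive blocks with fresh uniform variables, this yields mutually independent copies. In particular, blocks separated by gaps of at least $k$ observations can be replaced by independent blocks with the same individual laws. Each block is altered with probability at most $\beta(k)$.

*VC bounds.* Let $\mathcal H$ have VC dimension $V$. For every probability $Q$ and $\eta\in(0,1]$, it has an $\eta$-cover in $Q$-disagreement of size at most $(K/\eta)^V$ [9]. Together with the entropy integral [18] and the contraction principle [10], this gives
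$$\mathbb E\sup_{f\in\mathcal F_0}\Big|\sum_{t=1}^N\varsigma_t\,\psi(Z_f(w_t))\Big|\le K\sqrt N \tag{5}$$
for fixed points $w_t$, independent fair signs $\varsigma_t$, and any 1-Lipschitz $\psi$ with $\psi(0)=0$.

All our examples use one family of processes. Long stays at rare states are a classical way to test mixing conditions; see [6].

Take positive numbers $p_j$, positive integers $m_j$, and distributions $\nu_0,\nu_1,\dots$. Independently for each $t\in\mathbb Z$ and $j\ge1$, a *burst of level $j$* starts at time $t$ with probability $p_j/m_j$. It occupies the times $t,\dots,t+m_j-1$ and carries one independent draw from $\nu_j$. Let $W_t$ be the point carried by the burst of highest level that occupies $t$, with ties resolved by the latest start. If no burst occupies $t$, let $W_t$ be a fresh draw from $\nu_0$.

*Lemma 3:* Suppose that $p_1\le1/12$, $p_{j+1}\le p_j/2$, and $\sup_jp_jm_j^r<\infty$. Then $(W_t)$ is stationary and satisfies A1. Its marginal is $\sum_{j\ge0}\bar p_j\nu_j$, where the $\bar p_j$ do not depend on the $\nu_i$, and
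$$\bar p_0\ge5/6,\qquad p_j/2\le\bar p_j\le p_j\quad(j\ge1).$$
The probability that a burst of level $j$ meets $\{1,\dots,n\}$ is at most $p_j+np_j/m_j$.

*Proof:* The expected number of bursts occupying a given time is $\sum_jp_j\le1/6$, so the process is well defined and $\bar p_0\ge5/6$. Level $j$ is present with probability between $p_j-p_j^2/2$ and $p_j$. Independently, all higher levels are absent with probability at least $5/6$. This gives the bounds on $\bar p_j$. The last assertion is a union bound.

To check A1, resample all the randomness attached to times at most $l$. The new sequence is independent of the original past. It agrees with the original from time $l+k$ onward, unless in one of the two copies a burst started by time $l$ reaches time $l+k$. Hence
$$\beta(k)\le2\sum_{j:\,m_j>k}p_j\le Kk^{-r},$$
because the sum is at most twice its first term. ∎

### B. Proof of Lemma 1

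We may assume that $\psi(0)=0$ and $\operatorname{Lip}(\psi)=1$. Let $\mathcal G=\{\psi(Z_f):f\in\mathcal F_0\}$, whose members are bounded by 1. Let $\mathcal E(m,N)$ be the expectation of $\sup_{g\in\mathcal G}|\sum_w(g(w)-Pg)|$, where $w$ runs over the entries of $N$ independent copies of $(W_1,\dots,W_m)$. Symmetrization and (5) give
$$\mathcal E(1,N)\le K\sqrt N. \tag{6}$$

**Step 1: Halving the blocks.** Take $N$ independent blocks of length $2m$. Within each, use (4) to replace the second half by a copy independent of the first half. This produces $2N$ independent blocks of length $m$.

Fix a position $i$ in the second half, and let $U_t,U_t^*$ be the old and new entries at that position in block $t$. The differences $g(U_t)-g(U_t^*)$ are independent over $t$, centered, and zero when $U_t=U_t^*$. Symmetrize and apply (5) conditionally to the indices with $U_t\ne U_t^*$. This gives
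$$\mathbb E\sup_g\Big|\sum_t\big(g(U_t)-g(U_t^*)\big)\Big|\le K\sqrt{N\beta(i)}.$$
Summing over $i\le m$, we obtain
$$\mathcal E(2m,N)\le\mathcal E(m,2N)+K\sqrt{mN}\,m^{(1-r)/2}.$$
Since $r<1$, iteration and (6) give $\mathcal E(m,N)\le K\sqrt{mN}\,m^{(1-r)/2}$ whenever $m$ is a power of two.

**Step 2: Returning to the sequence.** Choose a power of two with $m\le n^{1/(1+r)}<2m$. Cut the sample into $\lfloor n/m\rfloor$ consecutive blocks and a remainder shorter than $m$. By (4), making these blocks independent alters at most $(n/m)\sum_{i\le m}\beta(i)\le Knm^{-r}$ entries in expectation. Thus
$$n\,\mathbb E\sup_g|(P_n-P)g|\le K\big(m+nm^{-r}+\sqrt n\,m^{(1-r)/2}\big)\le Kn^{1-\theta}.\qquad∎$$

### C. Proof of Lemma 2

There are $O(\ln^2n)$ pairs $(i,s)$, so it suffices to treat one pair with uniform constants. Restrict $f$ to the functions with $P(A_f(i+s+1))\le n^{-\gamma}$. We may assume that one exists, which forces $i+s+1<\Lambda$. Write $A_f=A_f(i)$ and $B_f=A_f(i+s)$, and set
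$$D=\frac{(1+i)\Lambda\ln\Lambda}{s},\qquad m=\big\lceil(n/D)^{1/(1+r)}\big\rceil,\qquad p=m^{-r}.$$
For large $n$,
$$\ln n\le D\le\ln^3n,\qquad np/m\le D,\qquad mD/n\le2(D/n)^\theta,\qquad p\ge1/n.$$
For a block $\xi$, let $\xi(S)$ be the fraction of its entries that lie in $S$. Define its *envelope* by $\Psi(\xi)=\sup_f\xi(B_f)$.

**Step 1: Separating sets.** We claim that for every finitely supported probability $Q$ and every $\eta\in(0,1]$, there is a family of at most $\exp(KD\ln^2(e/\eta))$ sets such that each $f$ admits a member $S$ with
$$Q\big((A_f\setminus S)\cup(S\setminus B_f)\big)\le\eta. \tag{7}$$

We sample voters, as in [15]. Draw $k=\lceil8(1+i)\Lambda s^{-1}\ln(2/\eta)\rceil$ base classifiers independently according to the weights of $f$. Let $S$ be the set on which at most $k(i+s/2)/\Lambda$ of them are correct. By the binomial Chernoff bounds, each point belongs to the set in (7) with probability at most
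$$\exp\Big(-\frac{ks^2}{8\Lambda(i+s)}\Big)\le\frac\eta2,$$
where we used $i+s\le s(1+i)$. Some draw therefore achieves error $\eta/2$.

Replacing each voter by its representative in an $\eta/(2k)$-cover adds at most $\eta/2$. The resulting set is one of at most $(Kk/\eta)^{Vk}$ possibilities, which proves the claim.

**Step 2: The tail of the envelope.** Apply Lemma 1 to a ramp of slope at most $\Lambda$ lying between the indicators of $B_f$ and $A_f(i+s+1)$. For any block of at least $\sqrt m$ consecutive observations, this gives
$$\mathbb E\Psi\le n^{-\gamma}+K\Lambda m^{-\kappa/2}\le n^{-a} \tag{8}$$
for a fixed $a\in(0,\theta/2)$ and large $n$.

Now put $k=\lceil1/a\rceil$ and $b=2k+2r$. We show that a block $\xi$ of length $m$ satisfies
$$\mathbb P\{\Psi(\xi)>u\}\le Ku^{-b}p,\qquad0<u\le1. \tag{9}$$
Let $J=\lceil8k/u\rceil$. If $J>\sqrt m/2$, then $u^{-2r}p\ge c$ and (9) is trivial.

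Otherwise, split $\xi$ into $J$ nearly equal segments, with lengths between $\sqrt m$ and $2m/J$. If $\Psi(\xi)>u$, the segments with envelope above $u/2$ contain more than a fraction $u/2$ of the entries. There are then at least $2k$ such segments, and $k$ of them are pairwise nonadjacent. Coupling, (8), and a union bound give
$$\mathbb P\{\Psi(\xi)>u\}\le J^k\Big((2n^{-a}/u)^k+k\beta(\lfloor m/J\rfloor)\Big)\le Ku^{-b}p.$$

**Step 3: Independent blocks.** Let $\xi_1,\dots,\xi_N$ be independent copies of a block of length $m$, where $N\le n/m$. We show that, with probability at least $1-8/n$,
$$NP(A_f)\le8\sum_t\xi_t(B_f)+KD\quad\text{for all }f. \tag{10}$$

Introduce an independent second sample of blocks $\xi'_t$. If $NP(A_f)\ge8$, Chebyshev's inequality gives $\sum_t\xi_t'(A_f)\ge NP(A_f)/2$ with probability at least $1/2$. It therefore suffices to prove that
$$\sup_f\sum_t\big(\xi'_t(A_f)-4\xi_t(B_f)\big)\le KD \tag{11}$$
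with probability at least $1-4/n$.

For $j\ge0$, let
$$I_j=\big\{t:2^{-j-1}<\max(\Psi(\xi_t),\Psi(\xi_t'))\le2^{-j}\big\}.$$
Indices that belong to no $I_j$ contribute zero to (11). By (9), $|I_j|$ is binomial with mean at most $K_12^{bj}D$, for some $K_1\ge1$. Chernoff's bound gives $|I_j|\le3K_12^{bj}D$ for all $j$, outside an event of probability at most $\sum_je^{-(j+1)D}\le2/n$.

Fix blocks satisfying these bounds, and exchange each pair $\xi_t,\xi'_t$ independently with probability $1/2$. Such exchanges preserve the joint law of the blocks and leave the $I_j$ unchanged. For each nonempty $I_j$, apply Step 1 with $\eta_j=2^{-(b+1)j}/(6K_1)$ and with $Q$ uniform on the entries of its $2|I_j|$ blocks.

Given $f$, take $S$ as in (7), and put $x_t=\min(1,2^j\xi_t(S))$ and $x'_t=\min(1,2^j\xi'_t(S))$. Since $\xi_t'(A_f)\le2^{-j}$ and $2|I_j|\eta_j\le2^{-j}D$, we have
$$\sum_{t\in I_j}\big(\xi'_t(A_f)-4\xi_t(B_f)\big)\le2^{-j}\Big(4D+\sum_{t\in I_j}(x_t'-4x_t)\Big). \tag{12}$$
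For $x,x'\in[0,1]$,
$$\tfrac12\big(e^{(x'-4x)/2}+e^{(x-4x')/2}\big)\le1,$$
because the left side is convex and the inequality holds at the four corners. For a fixed $S$, the last sum in (12) thus exceeds $2y$ with probability at most $e^{-y}$ over the exchanges.

The logarithm of the number of sets $S$ is at most $KD(j+1)^2$. A union bound shows that (12) is at most $KD2^{-j}(j+1)^2$, except with probability $e^{-(j+1)D}$. Summing over $j$ proves (11).

**Step 4: A two-stage coupling.** Let $M=\lfloor n^{a/2}\rfloor$. From the sample, select $\lfloor n/(4Mm)\rfloor$ stretches of length $2Mm$, separated by gaps of the same length. From each stretch, select $M$ blocks of length $m$, separated by gaps of length $m$. The total number $N$ of blocks lies between $n/(8m)$ and $n/m$.

First make the stretches independent. The probability that any of them is altered is at most $K(n/m)pM^{-1-r}\le KD/M$.

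Next, separately within each stretch, couple its blocks $\xi_t$ to independent blocks $\xi^*_t$. For each stretch define
$$R=\sum_{t\text{ in the stretch}}\mathbf 1\{\xi_t\ne\xi^*_t\}\,\Psi(\xi^*_t).$$
These variables are independent, and $\sum\mathbb ER\le N\beta(m)\le KD$.

Each $R$ is bounded by a sum of independent $[0,1]$-valued variables whose total mean is at most $n^{-a/2}$, by (8). With $t_0=4/a$, Chernoff's bound gives
$$\mathbb P\{R>t_0\}\le(en^{-a/2}/t_0)^{t_0}\le n^{-2}.$$
Also $\mathbb E\exp(\min(R,t_0)/t_0)\le\exp(2\mathbb ER/t_0)$. Markov's inequality now shows that, with probability at least $1-2/n$,
$$\sum R\le KD+t_0\ln n\le KD.$$
On the events just described, every $f$ satisfies $\sum_t\xi^*_t(B_f)\le(n/m)P_n(B_f)+KD$. Applying (10) to the starred blocks gives
$$P(A_f)\le64P_n(B_f)+KmD/n.$$
The total failure probability is at most $KD/M+10/n$, which is polynomially small. ∎

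### D. Proof of Theorem 1(a)

Write $\lambda=\lambda_n$ and $Z=Z_{g_n}$. By (2), $\lambda\le\theta\ln n$ for large $n$.

**Step 1: Consequences of minimization.** By denseness, for each large $k$ there is $f_k\in\mathcal F$ with $C(kf_k)\le2$. Hence
$$\mathbb P\Big\{\max_{t\le n}Z_{f_k}(W_t)>k^{-1/2}\Big\}\le2ne^{-\sqrt k}.$$
Let $k\to\infty$ and use compactness of the restriction of $\mathcal F$ to the sample. Almost surely, for every $n$, some $u\in\mathcal F$ has $Z_u\le0$ at all sample points.

Adding a positive multiple of $u$ does not increase $C_n$, so $\inf_{\lambda\mathcal F}C_n$ is nonincreasing in $\lambda$. A β-mixing sequence is ergodic. The ergodic theorem and denseness therefore give
$$\limsup_nC_n(g_n)\le C^*\quad\text{almost surely}. \tag{13}$$

For $0<t\le1/2$, comparison of $g_n$ with $(1-t)g_n+t\lambda u$ gives $P_n(e^Z-e^{(1-t)Z})\le\epsilon_n$. The integrand is at least $-t$ everywhere, and is at least $e^Z/2$ where $Z\ge1/t$. Thus
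$$P_n\big(e^Z\mathbf 1\{Z\ge z\}\big)\le2(\epsilon_n+1/z),\qquad z\ge2. \tag{14}$$

**Step 2: The truncated cost.** Let $\tau=\kappa/2$. At sample size $N$, with $\Lambda=\lceil\ln N\rceil$, apply Lemma 1 to $\psi(z)=\min(e^{\Lambda z},N^\tau)$. Its Lipschitz constant is at most $\Lambda N^\tau$. For some $c>0$, with probability at least $1-2N^{-c}$, the uniform deviation is at most $N^{-c}$ and the conclusion of Lemma 2 holds with $\gamma=\tau/2$.

By Borel–Cantelli, both properties hold almost surely at all large $N$ of the form $\lceil k^{2/c}\rceil$. Given $n$, let $N$ be the largest such number not exceeding $n$. Then $n/N\to1$, $P_N\le(n/N)P_n$, and $g_n/\Lambda\in\mathcal F_0$ for large $n$. By (13), almost surely,
$$P\min(e^Z,N^\tau)\le C^*+o(1). \tag{15}$$

**Step 3: The tail.** Put $T=\tau\ln N$. It remains to show that $P(e^Z\mathbf 1\{Z>T\})\to0$. This quantity vanishes unless $\lambda>T$, so we may assume that $\rho=2\lambda/\Lambda\in[\tau,2]$.

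Let $f=g_n/\lambda$ and $z_i=\lambda-\rho i$, so that $A_f(i)=\{Z\ge z_i\}$. Set
$$I=\{i\ge0:z_i\ge T-2\},\qquad s=\lceil s_n/4\rceil,\qquad T'=T-2s-4.$$
For large $n$ and $i\in I$, we have $i\le\Lambda$, $1\le s\le\ln\Lambda$, and $z_{i+s+1}\ge T'$. Moreover, (15) gives $P\{Z\ge T'\}\le2e^{-T'}\le N^{-\tau/2}$. Lemma 2 therefore applies, and
$$
\begin{aligned}
P(e^Z\mathbf 1\{Z>T\})&\le e^2\sum_{i\in I}e^{z_i}P\{Z\ge z_i\}\\
&\le Ke^{2s}\sum_{i\in I}e^{z_{i+s}}P_n\{Z\ge z_{i+s}\}
+Ke^\lambda\Big(\frac{\Lambda\ln\Lambda}{sN}\Big)^\theta\sum_{i\ge0}e^{-\tau i}(1+i)^\theta .
\end{aligned}
$$
The second term tends to zero by (2). Summing a geometric series pointwise and using (14), we bound the first term by
$$Ke^{2s}P_n(e^Z\mathbf 1\{Z\ge T'\})\le Ke^{2s}(\epsilon_n+1/\ln n)\le Ke^{-s_n/2}\to0.$$
Thus $C(g_n)\to C^*$ almost surely. For costs satisfying A2, convergence of the cost to $C^*$ implies convergence of the error to $L^*$ ([12, Lemma 5]; see also [1]). ∎

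### E. Proof of Theorem 2

For part (b), apply Lemma 1 to $\psi(z)=\phi(\lambda_nz)$, and use denseness together with
$$C(g_n)\le\inf_{\lambda_n\mathcal F}C+\epsilon_n+2\sup_{\lambda_n\mathcal F}|C_n-C|.$$
For part (a), we give a construction that will also serve for Theorem 1(b).

**Step 1: The base class.** For $j\ge1$, take positive integers $d_j,\ell_j$ and a prime $q_j\ge\ell_j$. The space $\mathcal X$ is the disjoint union of sets $U_j$ and grids $G_j$, with deterministic labels $y(x)$:

- $U_j$ has $d_j$ points labeled $+1$ and $d_j$ points labeled $-1$.
- $G_j$ is a copy of $\{1,\dots,\ell_j\}\times\mathbb Z_{q_j}$, with all points labeled $-1$.

A *line* of $G_j$ is a set $\{(i,a+ib):1\le i\le\ell_j\}$ with $a,b\in\mathbb Z_{q_j}$. Distinct lines share at most one point.

For $x\in U_j$ and a line $\mathsf L$ of $G_j$, define a classifier $h_{x,\mathsf L}$ *of level $j$*. On $\bigcup_iU_i$, it equals $y(x)$ at $x$ and $-y(x)$ elsewhere. On the grids, it equals $-1$ on $G_1\cup\dots\cup G_{j-1}\cup\mathsf L$ and $+1$ elsewhere. Let $\mathcal H$ consist of these classifiers.

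No four points of $\bigcup_iU_i$ are shattered. A shattered set of grid points must lie in a single grid. It cannot have four points, since that would require two distinct lines through the same two points. Hence the VC dimension is at most 6.

Fix a representation of $g\in\lambda\mathcal F$. Let $w_j$ and $w_{>j}$ be its total weights on level $j$ and on higher levels. Let $u(x)$ be the weight on classifiers with first index $x$, and let $v(x)$ be the weight on classifiers whose line contains $x$. With $\sigma=-\sum_xy(x)u(x)$, we have
$$y(x)g(x)=y(x)\sigma+2u(x)\ \text{ on }U_j,\qquad g(x)=\lambda-2w_{>j}-2v(x)\ \text{ on }G_j. \tag{16}$$

We will use the following *exchange*. Replace a classifier $h_{x',\mathsf L'}$ of level above $j$ by a classifier $h_{x,\mathsf L}$ of level $j$ with $y(x)=y(x')$. On $\bigcup_{i\le j}U_i\cup\bigcup_{i<j}G_i$, this changes only the vote at $x$, from wrong to right.

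**Step 2: The process.** We choose sample sizes $n_1<n_2<\cdots$ inductively. The parameters of level $j$ will be functions of $n_j$, with $p_j\to0$ as $n_j\to\infty$. Put $\pi_1=1$ and $\pi_{j+1}=2^{-j}/n_j$. Take $n_j$ so large that $\ln\ln n_j\ge1/\pi_j$, that $p_j\le\pi_j$, and that $p_j$ meets the size conditions of Lemma 3.

Use the burst process in which $\nu_j$ is uniform on $G_j$ and $\nu_0$ is proportional to $\sum_j\pi_j\operatorname{Unif}(U_j)$. Then $\pi_j/3\le P(U_j)\le\pi_j$. In both applications, $p_jm_j^r$ will be bounded and $d_j=O(\ln n_j)$.

For $n=n_j$, with probability tending to one,
$$\text{no point of level above }j\text{ is sampled, and }\ \max_{x\in U_j}\Big|\frac{P_n\{x\}}{P\{x\}}-1\Big|\le\frac1{\ln n}. \tag{17}$$
Indeed, the first assertion fails with probability at most $2n_j\sum_{i>j}\pi_i\le2^{2-j}$. The second follows from Chebyshev's inequality and a union bound, since $\operatorname{Var}P_n\{x\}\le Kn^{-\min(r,1/2)}$ by A1, while $P\{x\}\ge c/\ln^2n$.

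**Step 3: Denseness.** Fix $J$. Given $\lambda$, choose $J'>J$ such that $\phi(\lambda)P(\bigcup_{i\ge J'}G_i)\le1/\lambda$. Spread weight $\lambda/3$ evenly over the first indices in $\bigcup_{i\le J}U_i$, and weight $2\lambda/3$ evenly over those in $U_{J'}$. The lines are arbitrary.

Then $\sigma=0$. By (16), the margin $y(x)g(x)$ tends to infinity with $\lambda$ on $\bigcup_{i\le J}U_i$. It is nonnegative on the remaining $U_i$, and it is at least $\lambda/3$ on the grids below level $J'$. Hence
$$\limsup_{\lambda\to\infty}\ \inf_{\lambda\mathcal F}C\le P\Big(\bigcup_{i>J}U_i\Big).$$
Letting $J\to\infty$ proves A3 with $C^*=0$.

**Step 4: Failure.** Suppose that $\phi(\lambda_n)\ge cn^\theta$ for infinitely many $n$, and select the $n_j$ among these. With $n=n_j$ and $\lambda=\lambda_n$, take
$$d_j=\ell_j=1,\qquad p_j=4/\phi(\lambda),\qquad m_j=\lceil8np_j\rceil.$$
Choose $q_j$ so large that $\phi(\lambda-2\lambda/q_j)\ge\phi(\lambda)/2$. Since $p_j\le Kn^{-\theta}$, the products $p_jm_j^r$ are bounded.

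By Lemma 3, the sample misses $G_j$ with probability at least $3/4$. When this happens and (17) holds, the exchange strictly lowers $C_n$. Every exact minimizer $g$ therefore has $w_{>j}=0$. The average of $v$ over $G_j$ is at most $\lambda/q_j$, so Jensen's inequality gives
$$C(g)\ge\frac{p_j}2\,\phi(\lambda-2\lambda/q_j)\ge1.\qquad∎$$

### F. Proof of Theorem 1(b)

By Theorem 2(a), we may assume that $e^{\lambda_n}=o(n^\theta)$. Since (2) fails, infinitely many $n$ satisfy
$$c\Big(\frac{ns_n}{\ln n\ln\ln n}\Big)^\theta\le e^{\lambda_n}\le n^\theta. \tag{18}$$
Use Steps 1–3 of Appendix E, selecting the $n_j$ among these $n$. We omit the subscript $j$ from the parameters and write $\lambda=\lambda_n$ and $s=s_n$. Note that $\lambda\sim\theta\ln n$.

Choose a prime $q\in[\lambda/(4s),\lambda/(2s)]$, and set
$$d=\lceil\lambda\rceil,\qquad\ell=\lfloor\tfrac12\ln q\rfloor,\qquad D=q\ell,\qquad p=50e^{-\lambda},\qquad m=\lceil np/D\rceil.$$
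Take $n_j$ large enough that also $s\ge1/\pi_j$ and, for $j\ge2$,
$$\exp\big(-\lambda/(4d_1+\dots+4d_{j-1})\big)\le\pi_j/j. \tag{19}$$
The grid size $D$ is of order $\ln n\ln\ln n/s$. By (18), $np/D\to\infty$ and $p\le K(D/n)^\theta$. Thus $pm^r$ is bounded, and A1 and A3 hold. All limits below are as $j\to\infty$.

**Step 1: The observed part of the grid.** Let $N_x$ count the bursts of level $j$ that start in $\{1,\dots,n\}$ and carry $x\in G_j$. The probability that two such bursts overlap, whatever points they carry, is at most $np^2/m\le Dp\to0$. The probability that a burst of level $j$ occupies time $1$ or time $n$ is at most $2p$. Together with (17), this gives $P_n\{x\}=mN_x/n$ on $G_j$, with probability tending to one.

By Poisson approximation of the total number of bursts, $(N_x)$ is within total variation distance $n(p/m)^2\to0$ of independent Poisson variables of mean $np/(mD)\to1$. We compute under this law.

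The set $T=\{x:N_x\ge1\}$ contains each point independently with probability $\varrho\to1-1/e$. By the law of large numbers, with probability tending to one,
$$D/2\le|T|\le2D/3,\qquad\sum_xN_x\le2|T|. \tag{20}$$

Call a line *full* if it is contained in $T$. Given $x\in T$, the number of full lines through $x$ is binomial with mean $q\varrho^{\ell-1}\ge\sqrt q$. Put $\delta=q^{-1/5}$. By Chernoff's bound, all these counts are within a factor $1\pm\delta$ of their common mean, except with probability $2D\exp(-q^{1/10}/3)\to0$. Counting incidences, we find that a uniformly chosen full line contains each $x\in T$ with probability at least
$$(1-2\delta)\ell/|T|\ge1/q. \tag{21}$$
This covering of a random set by lines of logarithmic length is the phenomenon behind the lower bound of Eisenstat & Angluin [7] on the VC dimension of unions.

From now on, assume that all these events hold and that $j$ is large. The contribution of $G_j$ to the empirical cost is
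$$\Gamma(g)=\frac mn\sum_{x\in T}N_xe^{g(x)}.$$
Obtain $\bar g$ from $g$ by replacing each $h_{x,\mathsf L}$ of level $j$ with the average of $h_{x,\mathsf L'}$ over the full lines $\mathsf L'$. This changes nothing outside $G_j$. By (20), $(m/n)\sum_xN_x\le2p$. Hence (16) and (21) give
$$\Gamma(\bar g)\le100e^{-2w_j/q}\le100e^{-2s}\quad\text{whenever }w_j\ge\lambda/2. \tag{22}$$

**Step 2: Exact minimizers use level $j$.** Define $g^\circ$ by spreading weight $3\lambda/4$ evenly over first indices in $U_j$ and full lines, and weight $\lambda/4$ evenly over first indices in $\bigcup_{i<j}U_i$.

This function has $\sigma=0$. Its margin is $3\lambda/(4d)$ on $U_j$ and at least $\lambda/2$ on the earlier grids. By (19) and (22), its empirical cost outside $U_j$ is $o(\pi_j)$. Therefore
$$C_n(g^\circ)\le(e^{-3/4}+o(1))P(U_j).$$
For any $g$, the average margin on $U_j$ is $w_j/d$. By (17) and Jensen's inequality,
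$$C_n(g)\ge(1-o(1))P(U_j)e^{-w_j/d}.$$
Every exact minimizer $g$ thus has $w_j\ge\lambda/2$. Minimality and (22) then give
$$\Gamma(g)\le\Gamma(\bar g)\le100e^{-2s}. \tag{23}$$

Applying Jensen's inequality to each label class of $U_j$ separately gives $(1/2-o(1))e^{|\sigma|-2}\le1$, so $|\sigma|\le K$. Each label class contains a point $x$ with $u(x)\le\lambda/d\le1$. At such a point,
$$P_n\{x\}\,e^{-y(x)g(x)}\ge c\,\pi_j/\lambda. \tag{24}$$

**Step 3: The case $\epsilon_n\le1/\ln n$.** Here $s=\ln\ln n$. Let $g$ be any exact minimizer. By (23), $\Gamma(g)\le100/\ln^2n=o(\pi_j/\lambda)$.

Suppose that $w_{>j}>0$. Transfer weight according to the exchange, using a point $x$ that satisfies (24). The derivative of $C_n$ in this direction is at most $-2c\pi_j/\lambda+2\Gamma(g)<0$, which contradicts minimality. Hence $w_{>j}=0$.

Next, (20), (21), Jensen's inequality, and $\Gamma(g)\le\Gamma(\bar g)$ yield
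$$|T|\exp\Big(-\frac2{|T|}\sum_{x\in T}v(x)\Big)\le2|T|\exp\Big(-\frac{2(1-2\delta)w_j\ell}{|T|}\Big).$$
We have $\sum_{x\in G_j}v(x)=w_j\ell\le4sD$ and $\delta s\to0$. It follows that
$$\sum_{x\in G_j\setminus T}v(x)\le8\delta sD+\frac{\ln2}2|T|\le\frac D3.$$
The set $G_j\setminus T$ has at least $D/3$ points, so the average of $v$ on it is at most 1. By (16) and Jensen's inequality,
$$C(g)\ge\frac p2\cdot\frac13\,e^{\lambda-2}=\frac{50}{6e^2}>1.$$

**Step 4: The case $\epsilon_n>1/\ln n$.** Here $\epsilon_n=e^{-s}$. Start with an exact minimizer $g$. Exchange all its classifiers of level above $j$ for classifiers of level $j$, and then average over full lines. Call the result $g'$.

The empirical cost outside $G_j$ has not increased. By Step 2 and (22),
$$C_n(g')\le C_n(g)+100e^{-2s}\le C_n(g)+\epsilon_n.$$
Thus $g'$ is an $\epsilon_n$-minimizer. It equals $\lambda$ on $G_j\setminus T$, so $C(g')\ge pe^\lambda/6>1$.

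For all other samples and sample sizes, take any exact minimizer. This proves (3). ∎

### G. Proof of Theorem 3

**Step 1: The example.** Let $\mathcal X$ consist of four points $a,a',b,b'$ and two copies $I,I'$ of $[0,1)$. The distribution is uniform within each copy. The table specifies $P$, the regression function $\eta(x)=P\{Y=1\mid X=x\}$, and a function $g^\dagger$.

| | $a$ | $a'$ | $b$ | $b'$ | $I$ | $I'$ |
|---|---|---|---|---|---|---|
| mass | $1/12$ | $1/12$ | $1/4$ | $1/4$ | $1/6$ | $1/6$ |
| $\eta$ | $1$ | $0$ | $5/9$ | $1$ | $1$ | $0$ |
| $g^\dagger$ | $\ln2$ | $-\ln2$ | $\ln8$ | $\ln2$ | $\ln2$ | $-\ln2$ |

Let $\mathcal H$ consist of the $\{-1,1\}$-valued functions that, on each copy, are right-continuous with at most two jumps, both at rational points, and that satisfy
$$h(a)-h(a')=h(b)-h(b')=\int_Ih(x)\,dx-\int_{I'}h(x)\,dx.$$
This class has finite VC dimension, is closed under negation, and contains the constants $\pm1$. In particular, $\mathbf 1_S\in\mathcal F$ whenever $2\cdot\mathbf 1_S-1\in\mathcal H$. For $g$ in the span of $\mathcal H$, denote the common value of the three differences by $\Delta(g)$.

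Let $h_0\in\mathcal H$ equal $1$ on $\{a,b\}\cup I$ and $-1$ elsewhere. Then $g^\dagger=(\ln2)(h_0+2\cdot\mathbf 1_{\{b,b'\}})$ belongs to $\lambda\mathcal F$ for all $\lambda\ge3\ln2$. Its sign is the Bayes classifier.

**Step 2: Consistency.** The conditional cost at $x$, as a function of the predicted value $t$, has derivative $(e^t/(1+e^t)-\eta(x))/\ln2$. The derivative of $C$ at $g^\dagger$ in a direction $g$ of the span is therefore
$$\frac{\Delta(g)}{3\ln2}\Big(-\frac1{12}+\frac14-\frac16\Big)=0.$$
Consequently, $C(g)-C(g^\dagger)$ is the expected gap between the conditional cost at $g(X)$ and its tangent at $g^\dagger(X)$. By strict convexity, this gap is bounded below by a positive constant wherever the two signs differ. Thus, throughout the span,
$$0\le L(g)-L^*\le K\big(C(g)-C(g^\dagger)\big).$$
Also $C(g_n)-C(g^\dagger)\le\epsilon_n+2\sup_{\lambda_n\mathcal F}|C_n-C|$ for large $n$. Since $\phi$ is Lipschitz, part (a) follows from (6) and part (b) from Lemma 1.

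**Step 3: The four points alone favor a wrong sign.** Let $C^0$ be the contribution of $\{a,a',b,b'\}$ to $C$, and let $g^0=\ln(7/2)\,\mathbf 1_{\{b,b'\}}$. The derivative of $C^0$ at $g^0$ in a direction $g$ of the span is
$$\frac{\Delta(g)}{\ln2}\Big(-\frac1{24}+\frac1{18}\Big),$$
which is a positive multiple of $\Delta(g)$. Since $\Delta(g^0)=0$, convexity gives $C^0(g)\ge C^0(g^0)$ whenever $\Delta(g)\ge0$.

On the other hand, for a small fixed $t>0$, the function $g^1=g^0-th_0$ satisfies $C^0(g^1)=C^0(g^0)-3\tau$ for some $\tau>0$. Fix $A>0$ such that $\phi(t-A)\le\tau$.

**Step 4: A missed interval.** Choose a rapidly increasing sequence $n_j$ along which $\lambda_n\ge cn^\theta$. For $n=n_j$, put
$$k=\lfloor\lambda_n/(3A)\rfloor,\qquad p_j=1/k,\qquad m_j=\lceil8np_j\rceil.$$
The conditions of Lemma 3 hold. Since $\sum_{j\ge1}\bar p_j\le1/6$, there are disjoint intervals $R_j\subset I$ with $P(R_j)=\bar p_j$. Let $\nu_j$ be $P$ conditioned on $R_j$, and let $\nu_0$ be $P$ conditioned on the complement of their union. The burst process then has marginal $P$, and its first $n_j$ observations miss $R_j$ with probability at least $3/4$.

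The interval $R_j$ has length at least $3/k$, so it contains a half-open interval $J$ of length $1/k$ with rational endpoints. Partition $I'$ into intervals $J'_1,\dots,J'_k$ of length $1/k$, and define
$$\zeta=\mathbf 1_{I\cup I'}-2\sum_{i=1}^k\mathbf 1_{J\cup J_i'}\ \in\ (2k+1)\mathcal F.$$
This function vanishes at the four points and equals the label on $(I\setminus J)\cup I'$. For large $j$, we have $g^1+A\zeta\in\lambda_n\mathcal F$.

The empirical frequencies of the labeled atoms converge by the ergodic theorem. Hence, when $R_j$ is missed,
$$C_n(g^1+A\zeta)\le C^0(g^0)-2\tau+o(1).$$
By contrast, $C_n(g)\ge(1-o(1))C^0(g^0)$ uniformly over all $g$ in the span with $\Delta(g)\ge0$.

For large $j$, with probability at least $1/2$, every $\epsilon_n$-minimizer therefore has $g_n(a)<g_n(a')$. It misclassifies at least one of $a$ and $a'$, and so $L(g_n)\ge L^*+1/12$. ∎
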